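# Integrality gaps in preventive maintenance scheduling with monotone interval costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maintenance scheduling; Integer optimization; Integrality gap; Randomized rounding; Joint replenishment

## Abstract

The preventive maintenance scheduling problem with interval costs (PMSPIC) has a 0-1 flow model whose linking constraints define facets (Gustavsson, Patriksson, Strömberg, Wojciechowski, & Önnheim, 2014). We study the accuracy of its continuous relaxation when the costs are nonnegative and *monotone*, meaning that shrinking a maintenance interval never makes it more expensive. The deterioration costs in all three case studies of that article are of this kind.

We show that the worst-case ratio between the optimal cost and the value of the relaxation, taken over all numbers of components and all horizons, is greater than 1.9 and at most 2. The upper bound comes with a polynomial-time algorithm. The lower bound, which is our main result, shows that the ratio 1.791 known for joint replenishment cannot be extended to monotone interval costs by means of this relaxation. For fixed time-independent costs with nondecreasing deterioration functions, the worst-case ratio of the long-run average costs lies between $e/(e-1)\approx1.58$ and 1.65. The exact values of both ratios remain open.

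## 1. Introduction

When the components of a system share a set-up cost, it pays to maintain them together, even if some of them are then maintained too early. Integer programming models of this trade-off are commonly solved by branch-and-bound. Their usefulness therefore depends on how much of the optimal cost their continuous relaxations capture.

Gustavsson et al. (2014) introduced the PMSPIC, in which each component pays a cost for every interval between two consecutive preventive maintenance (PM) actions. The problem extends the opportunistic replacement problem of Almgren et al. (2012), and its model is the flow formulation of Joneja (1990). Gustavsson et al. show that only the set-up variables need to be integer and that the linking constraints define facets. They apply the model to rail grinding, aircraft engines, and wind farms, and Yu and Strömberg (2021) develop the last application further. These polyhedral results do not bound the *integrality gap*, that is, the ratio between the optimal cost and the value of the relaxation.

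Such bounds are known for the closely related joint replenishment problem (JRP), relative to its standard relaxation of facility location type. Levi, Roundy, and Shmoys (2006) obtain the ratio 2, Levi, Roundy, Shmoys, and Sviridenko (2008) obtain 1.8, and Bienkowski et al. (2014) obtain 1.791. For the JRP with deadlines, Bienkowski et al. (2015) prove the upper bound 1.574 and, with computer assistance, the lower bound 1.245. These analyses use that holding costs or deadlines belong to individual demands, a structure which interval costs need not have. We know of no earlier constant upper bound for monotone interval costs, and of no published lower bound above 1.245 for this class.

We prove that the gap for monotone interval costs is at most 2 and can exceed 1.9. Hence no rounding procedure can improve the guarantee 2, measured against the relaxation, by 5% or more. The instances used for the lower bound are very large, and their interval costs depend on time. For fixed time-independent costs, we place the long-run gap between $e/(e-1)$ and 1.65.

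Our upper bounds adapt known rounding devices. The random shift in Section 3 follows Levi et al. (2008). Section 5 combines a random base period, as in Teo and Bertsimas (2001), with the uniform threshold used for prize-collecting problems (see Williamson & Shmoys, 2011). The main new ingredient is a component for which the rounding analysis is tight at four different maintenance frequencies at once. It is built from a set of integers in which the difference of any two members divides both. Heath-Brown (1984) used such sets in number theory.

Section 2 states the model and the cost assumptions. Sections 3 and 4 prove the upper and the lower bound for monotone costs. Section 5 treats time-independent costs, and Section 6 lists the questions left open.

## 2. The problem and its continuous relaxation

### 2.1. The model

Let $\mathcal N=\{1,\dots,n\}$ be the components, $\mathcal T=\{1,\dots,T\}$ the time steps, and $\mathcal I=\{(s,t)\in\mathbb Z^2\mid 0\le s<t\le T+1\}$ the intervals. A *schedule* consists of a set $P\subseteq\mathcal T$ of maintenance occasions and, for each component, a subset of $P$ containing its PM times. Together with $0$ and $T+1$, the PM times divide the horizon into the intervals of that component. Occasion $t$ costs $d_t$, and interval $(s,t)$ of component $i$ costs $c^i_{st}$. We denote the least cost of a schedule by $\mathrm{OPT}$.

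The continuous relaxation of the model of Gustavsson et al. (2014) is to

$$
\begin{aligned}
\text{minimize}\quad&\sum_{t\in\mathcal T}d_tz_t+\sum_{i\in\mathcal N}\sum_{(s,t)\in\mathcal I}c^i_{st}x^i_{st},\\
\text{subject to}\quad&\sum_{s<t}x^i_{st}=\sum_{r>t}x^i_{tr}\le z_t\le1,&&i\in\mathcal N,\ t\in\mathcal T,\\
&\sum_{t>0}x^i_{0t}=1,\quad x^i\ge0,&&i\in\mathcal N.
\end{aligned}\tag{1}
$$

Thus each $x^i$ is a unit flow from $0$ to $T+1$ with node capacities $z$. We denote the optimal value of (1) by $\mathrm{LP}$.

### 2.2. Monotone and time-independent costs

A standard set covering example shows that some assumption on the costs is needed. Let $T=2k$ and $d_t=1$. For each $k$-element set $S\subset\mathcal T$, take a component for which the intervals $(0,t)$ and $(t,T+1)$, $t\in S$, are free, while all others cost $T$. Then $z\equiv1/k$ gives $\mathrm{LP}\le2$, whereas $\mathrm{OPT}\ge k+1$.

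**Definition 1** (*Monotone costs*). An instance is *monotone* if all costs are nonnegative and $c^i_{s't'}\le c^i_{st}$ whenever $s\le s'<t'\le t$. The inequality is not required if $s=0<s'$ or if $t'<t=T+1$. We let $\Gamma$ be the supremum of $\mathrm{OPT}/\mathrm{LP}$ over all monotone instances with $\mathrm{LP}>0$. □

The two exceptions permit special prices for the first and the last interval. Our lower bounds do not use them.

The costs are *time-independent* if

$$
d_t=d,\qquad c^i_{0t}=M_i(t),\qquad c^i_{st}=c_i^{\mathrm{PM}}+M_i(t-s)\quad(s\ge1).\tag{2}
$$

Such an instance is monotone if $d\ge0$, $c_i^{\mathrm{PM}}\ge0$, and the deterioration functions $M_i$ are nonnegative and nondecreasing. This covers the grinding costs, cumulative hazards, and expected failure costs used by Gustavsson et al. (2014).

### 2.3. Tracks and runs

A *track* is a possibly empty subset of $\mathcal T$, regarded as the PM times of one component. Its cost is the sum of its interval costs. Suppose that each component has $K$ pairwise disjoint tracks. Sending the flow $1/K$ along each of them is feasible with $z\equiv1/K$, so

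$$
\mathrm{LP}\le\frac1K\Big(\sum_{t\in\mathcal T}d_t+\text{total cost of all the tracks}\Big).\tag{3}
$$

We say that the interval $(s,t)$ *skips* the steps $s+1,\dots,t-1$. Given a schedule and a set $B$ of consecutive steps, let $g(B)$ be one plus the length of the longest run of consecutive steps in $B\setminus P$. Every component has an interval that skips this run. Moreover, any $g(B)$ consecutive steps of $B$ contain an occasion, so

$$
|P\cap B|\ge|B|/g(B)\qquad\text{if }g(B)\text{ divides }|B|.\tag{4}
$$

## 3. An upper bound for monotone costs

We first choose the occasions and then solve an interval covering problem for each component.

**Proposition 1.** *Let $(x,z)$ be feasible in (1) for a monotone instance, and let $\theta\in(0,1)$ be rational. A schedule of cost at most*

$$
\frac1\theta\sum_td_tz_t+\frac1{1-\theta}\sum_i\sum_{(s,t)}c^i_{st}x^i_{st}
$$

*can be found in polynomial time. In particular, $\Gamma\le2$.*

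**Proof.** Let $Z_t=\sum_{r\le t}z_r$, with $Z_0=0$. Draw $\omega$ uniformly from $(0,\theta]$, and let $P$ consist of those $t\in\mathcal T$ for which $(Z_{t-1},Z_t]$ meets $\omega+\theta\mathbb Z$. Then $t\in P$ with probability at most $z_t/\theta$.

Call $[p,q]$ a *cell* if $p<q$ are consecutive elements of $P\cup\{0,T+1\}$. For a cell, $(Z_p,Z_{q-1}]$ misses $\omega+\theta\mathbb Z$, so $\sum_{p<t<q}z_t<\theta$. The intervals $(s,t)$ with $s\le p<t$ carry one unit of the flow $x^i$, and those among them with $t<q$ carry less than $\theta$. Hence the intervals containing the cell carry at least $1-\theta$. It follows that $x^i/(1-\theta)$ is a fractional cover of the cells by intervals.

Each interval contains a consecutive set of cells, so the covering matrix is totally unimodular (Nemhauser & Wolsey, 1988, Sect. III.1). Therefore an integral cover of no greater cost exists, and we take it to be inclusion-minimal. Its intervals can be ordered so that both their first and their last cells strictly increase.

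Shrink each interval to the union of the cells that it contains and that no earlier interval contains. The resulting intervals partition the horizon and have their endpoints in $P\cup\{0,T+1\}$. Only the first interval of the cover starts at $0$, only the last ends at $T+1$, and these endpoints are retained. By Definition 1, the cost does not increase.

The stated bound thus holds in expectation. Every possible set $P$ arises from one of the values $\omega\equiv Z_t\pmod\theta$, $t=0,\dots,T$. It suffices to try these and to solve a shortest path problem for each component. Taking $\theta=1/2$ yields $\Gamma\le2$. □

## 4. A lower bound for monotone costs

Suppose that $z\equiv1/K$ and that a schedule has an occasion every $(1-\sigma)K$ steps. Its set-up cost is about $1/(1-\sigma)$ times the fractional one, and the argument above allows its interval costs to be about $1/\sigma$ times the fractional ones. A component that attains the second factor for one value of $\sigma$ is easy to construct (see Section 5.1). The difficulty is that the schedule is free to choose $\sigma$. We therefore construct a component in which the same fractional payment serves four values of $\sigma$.

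### 4.1. Four compatible tilings

Let $\mathcal A=\{6,8,9,12\}$. For any $a'<a$ in $\mathcal A$, the difference $a-a'$ divides both $a$ and $a'$. For each $a\in\mathcal A$, divide $(0,72]$ into the $72/a$ *tiles* $((r-1)a,ra]$. In total there are $12+9+8+6=35$ tiles.

No tile lies inside another with a positive margin at both ends. Indeed, if their lengths are $a'<a$, then the two margins would be positive multiples of $a-a'$ whose sum is $a-a'$.

Number the tiles $W_1,\dots,W_{35}$ by their left endpoints, breaking ties by their right endpoints. By the preceding observation, the right endpoints are then nondecreasing as well. Consequently, *the tiles containing any given point have consecutive numbers*. Let $a_j$ be the length of $W_j$.

### 4.2. The choice of interval costs

**Proposition 2.** *Let $K$ and $h$ be positive integers with $12h<K$, and let $\lambda>0$. Let $S_1,\dots,S_{35}$, in this order, be adjacent sets of consecutive time steps. There is a component with monotone interval costs such that:*

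*(a) it has $K$ pairwise disjoint tracks of total cost at most $72h\lambda$;*

*(b) for each $a\in\mathcal A$, it pays at least $72\lambda/a$ in every schedule in which $g(S_j)>K-ah$ for all $j$.*

**Proof.** Say that an interval *overruns* $S_j$ if it skips at least $K-a_jh$ steps of $S_j$. Define

$$
c_{st}=\lambda\max_{a\in\mathcal A}\big|\{j\mid a_j=a\text{ and }(s,t)\text{ overruns }S_j\}\big|.\tag{5}
$$

These costs are monotone. Under the assumption in (b), each of the $72/a$ sets $S_j$ with $a_j=a$ is overrun by some interval of the component. Summing (5) over its intervals proves (b).

For (a), introduce *tokens* $\tau=1,\dots,72h$, and say that $W_j$ *holds* $\tau$ if $\tau/h\in W_j$. Index the tracks by the residues modulo $K$, and let token $\tau$ belong to track $\tau\bmod K$.

The tile $W_j$ holds $a_jh<K$ consecutive tokens, which belong to distinct tracks. These tracks are *idle* in $S_j$, meaning that they have no PM there. The steps of $S_j$ are assigned cyclically to the other $K-a_jh$ tracks. No track has PM outside the sets $S_j$. The tracks are pairwise disjoint, and an interval of a track can overrun $S_j$ only if that track is idle in $S_j$.

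Whenever an interval of a track overruns $S_j$, let it *claim* the token of that track held by $W_j$. Tiles of equal length are disjoint, so by (5) the cost of the interval is at most $\lambda$ times the number of distinct tokens that it claims.

The tiles holding a given token have consecutive numbers, and its track is idle in all the corresponding sets $S_j$. These sets are therefore skipped by a single interval of the track. Hence each of the $72h$ tokens is claimed by at most one interval, which proves (a). □

### 4.3. The system

We use many values of $h$ in order to cover all maintenance frequencies. We also repeat the components at many time scales, so that a schedule gains almost nothing by varying its frequency over time.

**Proposition 3.** *There is a monotone instance with a constant set-up cost for which $\mathrm{OPT}>1.9\,\mathrm{LP}$. Hence $1.9<\Gamma\le2$.*

**Proof.** Let

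$$
K=24000,\qquad\mathcal H=\{1141,\dots,1620\},\qquad D=10^4\cdot35K,\qquad T=K!\cdot35^D,
$$

and let the set-up cost be $d=6.25K$. For $r=0,\dots,D$, divide $\mathcal T$ into $35^r$ equally long *blocks* of depth $r$. Let $\mathcal B$ be the set of blocks of depth less than $D$. Each $B\in\mathcal B$ consists of 35 blocks of the next depth, called its *children*. Each time step belongs to exactly $D$ blocks of $\mathcal B$.

For every $B\in\mathcal B$ and $h\in\mathcal H$, include a component $(B,h)$ as in Proposition 2, with the children of $B$ as the sets $S_j$ and with $\lambda=0.003|B|/D$. Include one further component, the *guard*, for which an interval costs $0$ if its length is at most $K$ and $24T$ otherwise.

*The relaxation.* The residue classes modulo $K$ form $K$ disjoint tracks of cost zero for the guard. Since $\sum_{h\in\mathcal H}h=662640$, the inequality (3) and Proposition 2(a) give

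$$
\mathrm{LP}\le\Big(6.25+\frac{0.003\cdot72\cdot662640}{24000}\Big)T<12.214\,T.\tag{6}
$$

*Regular blocks.* Consider any schedule of cost less than $24T$. The guard ensures that $1\le g(B)\le K$ for all blocks. Call $B\in\mathcal B$ *regular* if $g(B')=g(B)$ for all its children $B'$.

Along the chain of blocks containing a given step, $g$ is nonincreasing with the depth, so it decreases fewer than $K$ times. The blocks whose value of $g$ is smaller than that of their parent therefore have total size at most $KT$. Every irregular block has such a child and is 35 times as large. Hence

$$
\sum_{B\text{ regular}}\frac{|B|}D\ge\Big(1-\frac{35K}D\Big)T=0.9999\,T.\tag{7}
$$

*The cost of a regular block.* Assign to each $B\in\mathcal B$ the amount $d|P\cap B|/D$ and the costs of the components $(B,h)$, $h\in\mathcal H$. The assigned amounts sum to at most the cost of the schedule.

Let $B$ be regular and put $\sigma=1-g(B)/K\in[0,1)$. Since $K!$ divides $|B|$, (4) shows that its share of the set-up costs is at least $(|B|/D)\cdot6.25/(1-\sigma)$.

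By Proposition 2(b), component $(B,h)$ pays at least $72\lambda/a$ whenever $ah>K\sigma$. With $b=12h/K=h/2000$, it thus pays at least

$$
\lambda\big(6\cdot\mathbb 1_{\{b>\sigma\}}+2\cdot\mathbb 1_{\{b>4\sigma/3\}}+\mathbb 1_{\{b>3\sigma/2\}}+3\cdot\mathbb 1_{\{b>2\sigma\}}\big).
$$

The values of $b$ are the multiples of $1/2000$ in $(0.57,0.81]$. At least $2000\,\varphi(v)$ of them exceed a given number $v$, where

$$
\varphi(v)=\min\{0.24,\max\{0,\,0.81-v\}\}.
$$

The amount assigned to $B$ is therefore at least $\Psi(\sigma)|B|/D$, where

$$
\Psi(\sigma)=\frac{6.25}{1-\sigma}+R(\sigma),\qquad R(\sigma)=36\varphi(\sigma)+12\varphi(4\sigma/3)+6\varphi(3\sigma/2)+18\varphi(2\sigma).
$$

Table 1 lists the linear pieces of $R$. Its last column follows by comparing their slopes with the derivative $6.25/(1-\sigma)^2$ of the first term.

**Table 1.** The function $R$ and the behavior of $\Psi$.

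| Range of $\sigma$ | $R(\sigma)$ | $\Psi$ |
|---|---|---|
| $[0,\,0.285]$ | $17.28$ | increasing |
| $[0.285,\,0.38]$ | $27.54-36\sigma$ | decreasing |
| $[0.38,\,0.405]$ | $30.96-45\sigma$ | decreasing |
| $[0.405,\,0.4275]$ | $16.38-9\sigma$ | increasing |
| $[0.4275,\,0.54]$ | $23.22-25\sigma$ | minimal at $0.5$ |
| $[0.54,\,0.57]$ | $18.36-16\sigma$ | increasing |
| $[0.57,\,0.6075]$ | $38.88-52\sigma$ | decreasing |
| $[0.6075,\,0.81]$ | $29.16-36\sigma$ | increasing |
| $[0.81,\,1)$ | $0$ | increasing |

The local minima are

$$
\Psi(0)=23.53,\quad\Psi(0.405)=23.239\ldots,\quad\Psi(0.5)=23.22,\quad\Psi(0.6075)=23.213\ldots
$$

Thus $\Psi>23.21$ on $[0,1)$. By (7) and (6),

$$
\mathrm{OPT}\ge0.9999\cdot23.21\,T>23.207\,T>1.9\cdot12.214\,T>1.9\,\mathrm{LP}.
$$

Proposition 1 shows that $\mathrm{LP}>0$ and supplies the upper bound on $\Gamma$. □

## 5. Time-independent costs

We now fix the components and the data in (2), with $d\ge0$, $c_i^{\mathrm{PM}}\ge0$, and nondecreasing functions $M_i:\{1,2,\dots\}\to\mathbb R_+$, and we let the horizon grow. Write $\mathrm{OPT}_T$ and $\mathrm{LP}_T$ for the two optimal values. Let $\Gamma_\infty$ be the least constant such that

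$$
\limsup_{T\to\infty}\frac{\mathrm{OPT}_T}T\le\Gamma_\infty\liminf_{T\to\infty}\frac{\mathrm{LP}_T}T
$$

holds for all such data.

### 5.1. The lower bound

**Proposition 4.** *It holds that $\Gamma_\infty\ge e/(e-1)$.*

**Proof.** Choose integers $1\le J<K$, and let $L=K!$ and $d=1$. Define $w_j=1/j-1/(j+1)$ for $J\le j<K$, and $w_K=1/K$. For $j=J,\dots,K$, take a component with $c_j^{\mathrm{PM}}=0$ and

$$
M_j(u)=\begin{cases}0,&u\le j,\\ w_j(u+2L),&u>j.\end{cases}
$$

As tracks for component $j$, use the $j$ residue classes modulo $j$, which are free, and $K-j$ empty tracks. By (3),

$$
\limsup_{T\to\infty}\frac{\mathrm{LP}_T}T\le\frac1K+\sum_{j=J}^K\Big(1-\frac jK\Big)w_j=\frac1J-\frac1K\sum_{j=J+1}^K\frac1j.
$$

Now consider any schedule, and divide the first $L\lfloor T/L\rfloor$ steps into blocks of length $L$. An interval of length $u$ skips steps in at most $u/L+2$ blocks. If it belongs to component $j$ and $u>j$, its cost therefore suffices to assign $w_jL$ to each of these blocks.

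A block $B$ with $g(B)=g$ then receives at least $w_jL$ from every component $j<g$. If $g>K$, these amounts sum to $L/J$. If $g\le K$, then by (4) the block also contains at least $L/g$ occasions, and

$$
\frac Lg+L\sum_{J\le j<g}w_j\ge\frac LJ.
$$

Hence $\liminf_T\mathrm{OPT}_T/T\ge1/J$, and

$$
\Gamma_\infty\ge\Big(1-\frac JK\sum_{j=J+1}^K\frac1j\Big)^{-1}.
$$

Taking $J=\lfloor K/e\rfloor$ and letting $K\to\infty$ proves the claim. □

For $J=1$ and $K=2$, the construction gives the ratio $4/3$ with only two components.

### 5.2. The upper bound

We use an indirect grouping policy (see Dekker, Wildeman, & van der Duyn Schouten, 1997) with a random base period. Rounding an interval length $u$ down to a multiple of the base period $vu$ multiplies the PM frequency by

$$
f(v)=\frac1{v\lfloor1/v\rfloor},\qquad0<v\le1.
$$

We first bound the average of this factor.

**Proposition 5.** *If $0<V\le1$ and $V/3\le U<V$, then*

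$$
\int_U^Vf(v)\,\mathrm dv\le1.1\,\frac{V-U}{1-U}.\tag{8}
$$

**Proof.** On $(1/(j+1),1/j]$, the function $f$ is convex and decreases from $1+1/j$ to $1$. Its mean there is $m_j=(j+1)\ln(1+1/j)$, which decreases with $j$ and is at most $1+1/(2j)$.

Let $k=\lfloor1/V\rfloor$ and $q=k+1$. If $U\ge1/q$, then $f\le q/k\le1/(1-U)$ on $(U,V]$, and (8) follows. If $U\le1/q$, the integral is at most

$$
m_q(1/q-U)+\int_{1/q}^Vf(v)\,\mathrm dv.\tag{9}
$$

This expression is affine in $U$, while the right-hand side of (8) is concave in $U$. Since the endpoint $U=1/q$ is settled, it remains to show that (9) is at most $2.2V/(3-V)$ at $U=V/3$.

If $k=1$, we use the tangent bound $\ln(2V)\le\ln1.25-1+1.6V$. At $U=V/3$, (9) then equals

$$
(1.5-V)\ln1.5+\ln(2V)\le1.195V-0.1686.
$$

Moreover,

$$
2.2V-(3-V)(1.195V-0.1686)=1.195V^2-1.5536V+0.5058>0,
$$

because the discriminant is negative.

If $k\ge2$, write $V=(1+\xi)/q$ with $0<\xi\le1/k$. Bounding $f$ by its chord on $(1/q,1/k]$ shows that $q$ times (9), at $U=V/3$, is at most

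$$
\Big(1+\frac1{2q}\Big)\frac{2-\xi}3+\xi+\frac\xi k-\frac{\xi^2}2.
$$

Since $1/(3-V)\ge(1+V/3)/3$, we also have

$$
q\,\frac{2.2V}{3-V}\ge\frac{11}{15}(1+\xi)+\frac{11(1+2\xi)}{45q}.
$$

The second bound exceeds the first by

$$
\frac1{15}-\frac4{45q}-\Big(\frac1k-\frac1{15}-\frac{59}{90q}\Big)\xi+\frac{\xi^2}2.
$$

The parenthesis equals $29/135$ for $k=2$, and it is at most $4/15$ for every $k\ge2$. As $q\ge3$, the difference is at least $1/27-4\xi/15+\xi^2/2\ge1/27-8/225>0$. □

**Proposition 6.** *It holds that $\Gamma_\infty\le1.65$.*

**Proof.** Fix a horizon $T$ and an optimal solution $(x,z)$ to (1). Let $N=1+\sum_tz_t$ and $\zeta=N/(T+1)$. Define $c_i(0)=0$ and $c_i(u)=c_i^{\mathrm{PM}}+M_i(u)$ for $u\ge1$.

For component $i$, give each length $u\in\{1,\dots,T+1\}$ the probability $\sum_{t-s=u}x^i_{st}/N$. By the constraints in (1), these probabilities sum to at most one, and we give the remainder to $u=0$. The resulting random length $X_i$ has mean $1/\zeta$, and

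$$
C:=\zeta\Big(d+\sum_i\mathbb E\,c_i(X_i)\Big)=\frac{\mathrm{LP}_T+d+\sum_ic_i^{\mathrm{PM}}}{T+1}.\tag{10}
$$

The distributions on $\{0,\dots,T+1\}$ with mean $1/\zeta$ form a polytope whose vertices have at most two atoms. Hence, for each $i$, there are integers $0\le u_1<1/\zeta\le u_2$ such that, with $\ell_1=\zeta u_1$ and $\ell_2=\zeta u_2$,

$$
c_i(u_1)+\big(c_i(u_2)-c_i(u_1)\big)\frac{1-\ell_1}{\ell_2-\ell_1}\le\mathbb E\,c_i(X_i).\tag{11}
$$

Draw $\gamma$ uniformly from $[1/3,1]$, and let the base period be $\pi=\gamma/\zeta$. Place occasions at the times $\lceil r\pi\rceil$, $r=1,2,\dots$. Their expected long-run frequency is at most

$$
\mathbb E[1/\pi]=\tfrac32\zeta\ln3<1.65\,\zeta.
$$

Component $i$ selects $u=u_1$ if $\pi\le u_1$, and $u=u_2$ otherwise. In both cases $u\ge\pi$. It receives PM at the times $\lceil r\pi\lfloor u/\pi\rfloor\rceil$, $r=1,2,\dots$. These times are occasions, and all the resulting intervals have length at most $u$. Since $c_i$ is nondecreasing, the long-run cost of the component per time step is at most

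$$
\frac{c_i(u)}{\pi\lfloor u/\pi\rfloor}\le\frac{c_i(u_1)}\pi+\big(c_i(u_2)-c_i(u_1)\big)\frac{\mathbb 1_{\{\gamma>\ell_1\}}}{\pi\lfloor u_2/\pi\rfloor}.
$$

Let $\ell=\max\{\ell_1,1/3\}$. The substitution $v=\gamma/\ell_2$ and Proposition 5 give

$$
\mathbb E\,\frac{\mathbb 1_{\{\gamma>\ell_1\}}}{\pi\lfloor u_2/\pi\rfloor}=\frac32\zeta\int_{\ell/\ell_2}^{1/\ell_2}f(v)\,\mathrm dv\le1.65\,\zeta\,\frac{1-\ell}{\ell_2-\ell}\le1.65\,\zeta\,\frac{1-\ell_1}{\ell_2-\ell_1}.
$$

By (11), some value of $\gamma$ yields a policy whose total long-run cost per time step is at most $1.65\,C$. Truncating this policy at a horizon $T'$ shows that $\limsup_{T'}\mathrm{OPT}_{T'}/T'\le1.65\,C$. This holds for every $T$, and the claim follows from (10). □

## 6. Conclusions and future research

For monotone interval costs, the relaxation of the flow model always captures at least half of the optimal cost, and it can capture less than 53% of it, although its linking constraints define facets. For fixed time-independent costs with nondecreasing deterioration functions, the worst long-run ratio lies between $e/(e-1)$ and 1.65, and is thus strictly smaller. These are worst-case statements, and the instance in Proposition 3 is far larger than any practical one.

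We have not determined $\Gamma$ or $\Gamma_\infty$ exactly. In particular, we do not know whether $\Gamma=2$. The proof of Proposition 2 applies to any finite set of positive integers in which the difference of any two members divides both, so combining several such sets may raise the lower bound.

Our lower bounds concern the relaxation (1) only. They exploit the fact that each component may decompose the same vector $z$ into its own tracks. A natural next question is whether inequalities that couple several components yield a compact model with a smaller gap.

## References

Almgren, T., Andréasson, N., Patriksson, M., Strömberg, A.-B., Wojciechowski, A., & Önnheim, M. (2012). The opportunistic replacement problem: Theoretical analyses and numerical tests. *Mathematical Methods of Operations Research, 76*(3), 289–319.

Bienkowski, M., Byrka, J., Chrobak, M., Dobbs, N., Nowicki, T., Sviridenko, M., Świrszcz, G., & Young, N. E. (2015). Approximation algorithms for the joint replenishment problem with deadlines. *Journal of Scheduling, 18*(6), 545–560.

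Bienkowski, M., Byrka, J., Chrobak, M., Jeż, Ł., Nogneng, D., & Sgall, J. (2014). Better approximation bounds for the joint replenishment problem. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms* (pp. 42–54).

Dekker, R., Wildeman, R., & van der Duyn Schouten, F. (1997). A review of multi-component maintenance models with economic dependence. *Mathematical Methods of Operations Research, 45*(3), 411–435.

Gustavsson, E., Patriksson, M., Strömberg, A.-B., Wojciechowski, A., & Önnheim, M. (2014). Preventive maintenance scheduling of multi-component systems with interval costs. *Computers & Industrial Engineering, 76*, 390–400.

Heath-Brown, D. R. (1984). The divisor function at consecutive integers. *Mathematika, 31*(1), 141–149.

Joneja, D. (1990). The joint replenishment problem: New heuristics and worst case performance bounds. *Operations Research, 38*(4), 711–723.

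Levi, R., Roundy, R. O., & Shmoys, D. B. (2006). Primal-dual algorithms for deterministic inventory problems. *Mathematics of Operations Research, 31*(2), 267–284.

Levi, R., Roundy, R., Shmoys, D., & Sviridenko, M. (2008). A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science, 54*(4), 763–776.

Nemhauser, G., & Wolsey, L. (1988). *Integer and combinatorial optimization*. New York, NY, USA: John Wiley & Sons.

Teo, C.-P., & Bertsimas, D. (2001). Multistage lot sizing problems via randomized rounding. *Operations Research, 49*(4), 599–608.

Williamson, D. P., & Shmoys, D. B. (2011). *The design of approximation algorithms*. Cambridge, UK: Cambridge University Press.

Yu, Q., & Strömberg, A.-B. (2021). Mathematical optimization models for long-term maintenance scheduling of wind power systems. arXiv:2105.06666.
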